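# THE COMPLEXITY OF NEWTON'S METHOD FOR THE GENERALIZED EIGENVALUE PROBLEM FROM A RANDOM START

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the undamped Newton iteration that is used to refine eigenpairs of an $n\times n$ pencil $A-\lambda B$, starting it from a complex Gaussian vector instead of a good approximation. For every pencil, in exact arithmetic, the iteration produces an approximate eigenvalue with normwise backward error at most $\varepsilon$ after $O(n\log(n/\varepsilon))$ steps on average. Nothing is assumed about gaps, conditioning, or Jordan structure. The order of the bound is optimal for small $\varepsilon$: for $n\ge 11$ and $\log(1/\varepsilon)\ge Cn^3$ we construct matrices that need $\Omega(n\log(1/\varepsilon))$ steps with high probability. For any fixed failure probability, the upper bound also holds in floating point arithmetic, provided that $\kappa(B)\le1/\varepsilon$, the initial shift is bounded, and $O(n\log^2(n/\varepsilon))$ bits are used.

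**Key words.** Newton's method, generalized eigenvalue problem, iterative refinement, backward error, complexity, rounding error analysis, pseudospectra

**AMS subject classifications.** 65F15, 65H17, 65G50, 65Y20

## 1. Introduction.

The usual way to refine an approximate eigenpair of $Ax=\lambda Bx$ is to apply Newton's method to the equations $(A-\lambda B)x=0$, $c^Tx=1$ [6], [7], [14]. Tisseur [19] analyzed this process in floating point arithmetic and bounded the backward error that it attains. Her analysis is local. It needs a simple eigenvalue, a Jacobian that is not too ill conditioned, and a starting point close to the solution. Refinement is most needed after an unstable computation, when none of these conditions can be taken for granted. We ask how long the same iteration takes to reach a small backward error when all three are dropped.

We leave the iteration unchanged and randomize only the starting vector. It may be a complex Gaussian vector, or any given vector plus a small complex Gaussian perturbation. We prove that for every pencil the iteration finds an eigenvalue with backward error at most $\varepsilon$ in $O(n\log(n/\varepsilon))$ steps on average. The size of the perturbation enters only through the logarithm. We also prove a matching lower bound for $n\ge11$ and sufficiently small $\varepsilon$. In that range the worst case expected number of steps is therefore

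$$\Theta\big(n\log(1/\varepsilon)\big).$$

A guarantee for all inputs is unusual for an iteration of this kind. Newton's method for a scalar polynomial can have attracting cycles, and McMullen [12] showed that no rational iteration in one variable is generally convergent in degree four or more. The known complexity bounds for the scalar method use damping and a random polynomial [18] or a set of many starting points [10], [17]. The Weierstrass method, which is a Newton method in several variables, also has attracting cycles [16], and even two quadratic equations lead to intricate dynamics [9]. The Rayleigh quotient iteration converges from almost every start for symmetric matrices [4], [13], but it can fail on open sets for real nonsymmetric matrices [5].

Polynomial bounds for eigenproblems have been obtained for algorithms designed to admit them. Examples are homotopy methods for Gaussian matrices [1], and spectral bisection [2] and shifted inverse iteration [3] after a random perturbation of the matrix. The last two require much less precision than we do, and we do not propose Newton's method as a competitor to them. Our subject is the classical iteration applied to the given pencil. We know of no published bound on its number of steps that is uniform over all pencils.

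Our upper bounds concern the backward error of the eigenvalue. A vector with a comparably small residual is obtained from one further linear system. We do not claim that Newton's own vector has a small residual at the same step. Complex starts are needed, since real iterates cannot approach a spectrum that lies away from the real axis.

In section 2 we show that a Newton step at least doubles a certain volume. In section 3 we show that iterates with large backward error stay in a set whose volume grows only polynomially with the number of steps, with constants independent of the pencil. This gives the upper bound. Section 4 treats rounding errors in a model of the type used in [19], with $O(n\log^2(n/\varepsilon))$ bits. Section 5 contains the lower bound.

## 2. Newton's method and volume.

### 2.1. Basics and notation.

Let $n\ge2$, let $A,B\in\mathbb C^{n\times n}$ and $c\in\mathbb C^n$ be nonzero, and let $\|\cdot\|$ be the 2-norm. The letters $C$ and $c_0$ denote positive absolute constants whose values may change. Constants in $O(\cdot)$ are absolute. The normwise backward errors of an eigenpair and of an eigenvalue are [8]

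$$\eta(x,\lambda)=\frac{\|(A-\lambda B)x\|}{(\|A\|+|\lambda|\|B\|)\|x\|},\qquad \eta(\lambda)=\frac{\sigma_{\min}(A-\lambda B)}{\|A\|+|\lambda|\|B\|}.$$

With $v=(x,\lambda)$, Newton's method is $v_{j+1}=v_j-J(v_j)^{-1}F(v_j)$, where

$$F(v)=\begin{bmatrix}(A-\lambda B)x\\ c^Tx-1\end{bmatrix},\qquad J(v)=\begin{bmatrix}A-\lambda B&-Bx\\ c^T&0\end{bmatrix}.$$

For $c=e_s$ this is Algorithm 4.1 of [19]. Put $K(\lambda)=(A-\lambda B)^{-1}B$. If $\lambda_j$ is not an eigenvalue, then $J(v_j)$ is nonsingular exactly when $c^TK(\lambda_j)x_j\ne0$, and in that case

$$\lambda_{j+1}=\lambda_j+\frac1{c^TK(\lambda_j)x_j},\qquad x_{j+1}=(\lambda_{j+1}-\lambda_j)K(\lambda_j)x_j. \tag{2.1}$$

If the denominator vanishes, we say that the step *breaks down*, set $\lambda_{j+1}=\infty$, and stop. As usual, $\eta(\infty)=\sigma_{\min}(B)/\|B\|$.

The initial shift $\lambda_0\in\mathbb C$ is fixed. The initial vector is

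$$x_0=\frac{y_0}{c^Ty_0},\qquad y_0=\bar x+\tau\xi,\qquad \|\bar x\|\le1,\quad 0<\tau\le1, \tag{2.2}$$

where $\bar x$ is fixed and $\xi$ has density $\pi^{-n}e^{-\|\xi\|^2}$ on $\mathbb C^n$. Scaling $A$, $B$, and $c$, with the corresponding scaling of $\lambda_0$, does not change $\eta(\lambda_j)$. In sections 2–4 we therefore take $\|A\|=\|B\|=\|c\|=1$.

Fix $0<\varepsilon\le1/2$ and define

$$k_\varepsilon=\inf\{j:\eta(\lambda_j)\le\varepsilon\}.$$

Let $\mathcal S_j$ be the event that $\lambda_0,\dots,\lambda_{j-1}$ are defined and finite and have backward errors greater than $\varepsilon$. On $\mathcal S_j$ we put

$$y_j=K(\lambda_{j-1})\cdots K(\lambda_0)y_0, \tag{2.3}$$

so that $x_j=y_j/(c^Ty_j)$ unless the step breaks down.

If $B$ is nonsingular, let $T=B^{-1}A$. Multiplying $(T-\lambda_jI)x_{j+1}=(\lambda_{j+1}-\lambda_j)x_j$ by $c^T$ shows that

$$\lambda_j=\rho(y_j)\quad(j\ge1),\qquad \rho(y)=\frac{c^TTy}{c^Ty}. \tag{2.4}$$

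We call the data *generic* if $B$ is nonsingular, $T$ has distinct eigenvalues $\mu_1,\dots,\mu_n$, and $c^T$ annihilates no eigenvector. Generic data are dense.

*Remark 2.1.* Suppose that an event is an open condition on $(A,B,c,\xi)$, as $\mathcal S_j$ is. By Fatou's lemma its probability is lower semicontinuous in $(A,B,c)$. A uniform upper bound for generic data therefore holds for all data.

### 2.2. Expansion of volume.

Let the data be generic. Scale the eigenvectors so that $c^T$ takes the value 1 on each, and let $w_1,\dots,w_n$ be the coordinates of a vector in this basis. Then $\rho(w)=\sum\mu_iw_i/\sum w_i$.

Let $\mathbb T$ be the set of vectors with all $w_i\ne0$, taken modulo nonzero scalar factors. We use the same symbol for a vector and its class. Under coordinatewise multiplication $\mathbb T$ is a group. Its Haar measure, denoted by $\operatorname{vol}$, is Lebesgue measure in the local coordinates $\log(w_i/w_n)$, $i<n$. For $j\ge1$ we have $y_{j+1}=f(y_j)$, where

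$$f(w)_i=\frac{w_i}{\mu_i-\rho(w)}.$$

The domain $\mathbb T_0$ of $f$ consists of the points at which $\rho$ is finite and is not an eigenvalue.

**LEMMA 2.2.** *For every Borel set $U\subset\mathbb T_0$, $\operatorname{vol}f(U)\ge2\operatorname{vol}U$.*

*Proof.* In the coordinates $\log w_i$ the derivative of $f$ is $I+ab^T$, where

$$a_i=\frac1{\mu_i-\rho},\qquad b_i=\frac{\partial\rho}{\partial\log w_i}=\frac{w_i(\mu_i-\rho)}{\sum_l w_l}.$$

We have $b^Ta=1$ and $b^T\mathbf 1=0$. Thus the derivative has determinant 2 and fixes $\mathbf 1$. The induced derivative on $\mathbb T$ has complex determinant 2, and hence real determinant 4.

If $f(w)=w'$ and $\lambda=\rho(w)$, then $w_i=(\mu_i-\lambda)w_i'$ up to a common factor, and $\sum w_i'(\mu_i-\lambda)^2=0$. So $w'$ has at most two preimages outside the null set $\sum w_i'=0$. The change of variables formula gives $4\operatorname{vol}U\le2\operatorname{vol}f(U)$. ∎

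For $n=2$ the map is $w_2/w_1\mapsto-(w_2/w_1)^2$, which is Cayley's form of Newton's method for a quadratic.

## 3. The number of steps.

The coordinates $w_i$ can be arbitrarily ill conditioned, so we shall not estimate them. We work instead in the algebra $\mathcal A$ of polynomials in $T$, with the matrix 2-norm. In sections 3.1 and 3.2 the data are generic. Then $\mathcal A$ is commutative and has dimension $n$, and its invertible elements act on $\mathbb T$ by translations. Put

$$V_s=\{e^Z:Z\in\mathcal A,\ \|Z\|\le s\},\qquad r=\frac{\tau}{8n}.$$

The volume $\mathsf v_s=\operatorname{vol}(V_sw)$ does not depend on $w\in\mathbb T$. In a real normed space of dimension $2n$, a ball of radius $s$ is covered by at most $(1+2s/r)^{2n}$ balls of radius $r$. Therefore

$$V_sw\ \text{ is covered by at most }(1+2s/r)^{2n}\text{ sets of the form }V_rw'. \tag{3.1}$$

### 3.1. Shifts with large backward error.

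A pseudospectrum may have holes, and the logarithm of $K(\lambda)$ may change greatly from one hole to another. The next lemma shows that only $O(n)$ regions need to be distinguished.

**LEMMA 3.1.** *Let $R=64(4/\varepsilon)^8$. There is a set $\mathcal G$ of at most $9n$ invertible elements of $\mathcal A$ such that, whenever $\lambda\in\mathbb C$ and $\eta(\lambda)>\varepsilon$, the matrix $K(\lambda)$ is a scalar multiple of an element of $\mathcal GV_R$.*

*Proof.* First let $|\lambda|\le1$. The function $s(z)=\sigma_{\min}(A-zB)$ is 1-Lipschitz, and $s(\lambda)>\varepsilon$. Put

$$L=(4/\varepsilon)^2,\qquad \phi(z)=\log\max\{1/s(z),|z|\}.$$

The function

$$\phi(z)+\log|\det(A-zB)|=\log\max\{\|\operatorname{adj}(A-zB)\|,\ |z\det(A-zB)|\}$$

is subharmonic on $\mathbb C$ and is at most $(n+1)\log|z|$ plus a constant for large $|z|$. By Jensen's formula its Riesz measure $\omega$ (its Laplacian divided by $2\pi$) has mass at most $n+1$.

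Let $U$ be the component of $\{\phi<\log L\}$ that contains $\lambda$. It lies in the disc $|z|<L$ and contains no eigenvalue. By the Riesz decomposition theorem [15, section 3.7], $\phi-p$ is harmonic on $U$, where

$$p(z)=\int_U\log|z-\zeta|\,d\omega(\zeta).$$

On $U$ we have $p\le\omega(U)\log2L$, and $\phi$ tends to $\log L$ at the boundary. The minimum principle gives

$$\phi\ge\log L-\omega(U)\log2L+p\quad\text{on }U.$$

The disc $|z-\lambda|\le\varepsilon/2$ lies in $U$, because $\phi\le\log(2/\varepsilon)$ there. The mean of $p$ over its boundary is at least $\omega(U)\log(\varepsilon/2)$. Taking means, we obtain

$$\omega(U)\log(4L/\varepsilon)\ge\log(\varepsilon L/2),$$

so $\omega(U)\ge1/3$. Hence at most $3(n+1)$ components occur as $\lambda$ varies. Choose a point $z_U$ in each.

Divide the plane into closed squares of side $1/(4L)$. At most $(8L^2+2)^2$ of them meet $U$. Their union is connected, and $s\ge1/(2L)$ on it. Join $z_U$ to $\lambda$ within this union by a polygon with at most one segment for each square, and let $Z=\int K(z)\,dz$ along the polygon. Then $Z\in\mathcal A$ and

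$$\|Z\|\le 2L\,(8L^2+2)^2\frac{\sqrt2}{4L}\le64L^4=R.$$

The derivative of $(A-zB)^{-1}$ is $K(z)(A-zB)^{-1}$, and the matrices $K(z)$ commute. Thus $(A-\lambda B)^{-1}=e^Z(A-z_UB)^{-1}$, and we put $K(z_U)$ in $\mathcal G$.

For $|\lambda|>1$, apply the same argument to $B-zA$ at $z=1/\lambda$. The integrand $(B-zA)^{-1}A$ again lies in $\mathcal A$, and $K(\lambda)=-z(B-zA)^{-1}B$. We add the matrices $(B-z_UA)^{-1}B$ to $\mathcal G$. In total $|\mathcal G|\le6(n+1)\le9n$. ∎

### 3.2. From volume to probability.

For a Borel set $W\subset\mathbb T$ define

$$\operatorname{dens}W=\sup_{w\in\mathbb T}\frac{\operatorname{vol}(W\cap V_rw)}{\mathsf v_r}.$$

**LEMMA 3.2.** $\mathbb P(y_0\in W)\le5\operatorname{dens}W$.

*Proof.* Let $y'=\bar x+\tau'\xi$, where $\tau'^2=(1+1/n)e^{2r}\tau^2$. Average $\mathbb P(gy'\in W)$ over the translations $g\in V_r$, using Haar measure on $\mathbb T$. By Fubini's theorem the average is at most $\operatorname{dens}W$. So $\mathbb P(gy'\in W)\le\operatorname{dens}W$ for some $g\in V_r$.

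For every $y\in\mathbb C^n$ we have $\|g^{-1}y-\bar x\|\le e^r(\|y-\bar x\|+r)$. Consequently

$$\frac{\|g^{-1}y-\bar x\|^2}{\tau'^2}\le\frac{\|y-\bar x\|^2+nr^2}{\tau^2}.$$

The ratio of the density of $y_0$ to that of $gy'$ is therefore at most

$$(\tau'/\tau)^{2n}|\det g|^2e^{nr^2/\tau^2}\le\exp\Big(1+4nr+\frac1{64n}\Big)<5.\qquad∎$$

**LEMMA 3.3.** *For $j\ge1$ and every Borel set $W\subset\mathbb T$,*

$$\mathbb P(\mathcal S_j\text{ and }y_j\in W)\le2^{-j}\Big(\frac{Cjn}{\varepsilon\tau}\Big)^{16n}\operatorname{dens}W.$$

*Proof.* Let $U\subset\mathbb T$ be the set of $y_0$ for which the event occurs, and fix $w\in\mathbb T$. Let $U'$ be the image of $U\cap V_rw$ under $y_0\mapsto y_j$. The first step is a translation and the others are applications of $f$. Lemma 2.2 gives

$$\operatorname{vol}U'\ge2^{j-1}\operatorname{vol}(U\cap V_rw).$$

By (2.3) and Lemma 3.1, $U'$ lies in the union of the sets $gV_{r+jR}w$, where $g$ is a product of $j$ elements of $\mathcal G$. These elements commute, so there are at most $(j+1)^{9n}$ such products. Since $U'\subset W$, (3.1) gives

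$$\operatorname{vol}U'\le(j+1)^{9n}(3+2jR/r)^{2n}\,\mathsf v_r\operatorname{dens}W.$$

The two inequalities bound $\operatorname{dens}U$, and Lemma 3.2 completes the proof. ∎

### 3.3. The upper bound.

**THEOREM 3.4.** *For all nonzero $A$, $B$, and $c$, every $\lambda_0\in\mathbb C$, and every $k\ge1$, Newton's method in exact arithmetic with the start (2.2) satisfies*

$$\mathbb P(k_\varepsilon\ge k)\le2^{-k}\Big(\frac{Ckn}{\varepsilon\tau}\Big)^{16n}. \tag{3.2}$$

*In particular, $\mathbb E\,k_\varepsilon\le Cn\log(n/(\varepsilon\tau))$, and with probability at least $1-\delta$,*

$$k_\varepsilon\le Cn\log\frac n{\varepsilon\tau}+2\log_2\frac1\delta.$$

*Proof.* Lemma 3.3 with $W=\mathbb T$ bounds $\mathbb P(\mathcal S_k)$ by the right side of (3.2) for generic data. By Remark 2.1 this bound holds for all data.

If $k_\varepsilon\ge k$ and $\mathcal S_k$ fails, then a step has broken down without the tolerance being met. This is impossible for singular $B$, since then $\eta(\infty)=0$. For nonsingular $B$ it has probability zero. To see this, apply Lemma 4.2 below with tolerance $\min\{\varepsilon,1/\kappa(B)\}$ and let $\delta\to0$. The proof of that lemma uses the bound on $\mathbb P(\mathcal S_k)$, but not the present theorem.

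Finally, $k^{16n}2^{-k/2}\le(Cn)^{16n}$. The right side of (3.2) is thus at most $2^{-k/2}(Cn/(\varepsilon\tau))^{32n}$, which gives the remaining assertions. ∎

The theorem includes defective and derogatory pencils and singular $B$. When $B$ is singular or nearly singular, the eigenvalue found may be infinite or very large. After reduction to Hessenberg–triangular form, each step (2.1) costs $O(n^2)$ operations.

The standard estimate for one step of inverse iteration [11] supplies both an eigenvector and a stopping test.

**COROLLARY 3.5.** *Let $B$ be nonsingular, and let $b$ be a standard complex Gaussian vector independent of $\xi$. Put $z_j=(A-\lambda_jB)^{-1}b$, or take an eigenvector if $\lambda_j$ is an eigenvalue. With probability at least $1-2\delta$, there is a $j\le Cn\log(n/(\varepsilon\tau\delta))$ such that $\eta(z_j,\lambda_j)\le\varepsilon$.*

*Proof.* Apply Theorem 3.4 with tolerance $\varepsilon\sqrt{\delta/n}$, and let $j$ be the first index that meets it. Let $a$ be a unit left singular vector for the smallest singular value of $A-\lambda_jB$. Then $\eta(z_j,\lambda_j)\le\eta(\lambda_j)\|b\|/|a^Hb|$. The variable $|a^Hb|^2/\|b\|^2$ has the $\mathrm{Beta}(1,n-1)$ distribution, so it is below $\delta/n$ with probability at most $\delta$. ∎

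## 4. Floating point arithmetic.

Following [19, section 2.1], we write the computed iteration as

$$\widehat v_{j+1}=\widehat v_j-\widehat d_j+\epsilon_j,\qquad \widehat d_j=(J(\widehat v_j)+E_j)^{-1}(F(\widehat v_j)+e_j). \tag{4.1}$$

We assume only that $\widehat\lambda_0=\lambda_0$, $\|\widehat x_0-x_0\|\le\gamma\|x_0\|$, and

$$\|E_j\|,\ \|e_j\|\le\gamma(1+\|\widehat v_j\|)^2,\qquad\|\epsilon_j\|\le\gamma(\|\widehat v_j\|+\|\widehat d_j\|). \tag{4.2}$$

For a backward stable linear solver, $\gamma$ is the unit roundoff times a polynomial in $n$. The additional factor $2^n$ that may arise from partial pivoting does not change the order of the precision required below.

In this section $\kappa(B)\le1/\varepsilon$. If this condition fails, $\infty$ already has backward error below $\varepsilon$. Let $0<\delta\le1/2$ and

$$q=\frac n{\varepsilon\tau\delta},\qquad k=\lceil C_1n\log q\rceil,$$

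where the absolute constant $C_1$ is chosen so that $\mathbb P(\mathcal S_k)\le\delta/4$. We call a quantity *moderate* if it is at most $q^{Ck}$, and we write $O^*(t)$ for a term bounded by a moderate multiple of $t$.

### 4.1. Sensitivity of the exact iterates.

For generic data put $\psi_l=\rho\circ f^l$ and define

$$\|w\|_c=\max_Z|c^TZw|,\qquad \psi_l^\#(w)=\max_Z\frac{|D\psi_l(w)[Zw]|}{1+|\psi_l(w)|^2},$$

where the maxima are over $Z\in\mathcal A$ with $\|Z\|\le1$.

**LEMMA 4.1.** *For generic data, $\theta>0$, and $0\le l\le k$, each of the sets*

$$W_1=\{w:|c^Tw|<\theta\|w\|_c\},\qquad W_2^{(l)}=\{w:\psi_l\text{ is defined at }w,\ \psi_l^\#(w)>1/\theta\}$$

*satisfies $\operatorname{dens}W=O^*(\theta^2)$.*

*Proof.* By Auerbach's lemma, $\mathcal A$ has a basis $Z_1,\dots,Z_n$ of unit vectors such that the coordinates of any $Z$ have modulus at most $\|Z\|$. Let $g=I+\sum\zeta_iZ_i$, with the $\zeta_i$ independent and uniform on the unit disc. We claim that every Borel set $W\subset\mathbb T$ satisfies

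$$\operatorname{dens}W\le(Cn/r)^{2n}\sup_w\mathbb P\big(\|g-I\|\le\tfrac12,\ gw\in W\big). \tag{4.3}$$

Haar measure on the invertible elements of $\mathcal A$ is Lebesgue measure divided by $|\det g|^2$. It is the product of $\operatorname{vol}$ with Haar measure on the scalars. Let $\mathcal B$ be the ball $\|g-I\|\le1/2$. It contains $e^sV_r$ for complex $|s|\le1/4$, so the Haar measure of $\{g\in\mathcal B:gw\in W\}$ is at least $c_0\operatorname{vol}(W\cap V_rw)$. Also $\mathcal B\subset V_1$, so the Haar measure of $\mathcal B$ is at most $C\mathsf v_1\le C(3/r)^{2n}\mathsf v_r$. On $\mathcal B$, $|\det g|^2$ varies by a factor at most $9^n$. Finally, $\mathcal B$ lies between the coordinate polydiscs of radii $1/(2n)$ and 1. These facts give (4.3).

For $W_1$, note that $\|gw\|_c\le\frac32\|w\|_c$ on $\mathcal B$. The function $c^Tgw$ is affine in $\zeta$, and one of its linear coefficients has modulus at least $\|w\|_c/n$. The probability in (4.3) is therefore at most $(3n\theta/2)^2$.

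For $W_2^{(l)}$, clear denominators to write $f$ with homogeneous polynomials of degree $n$. Then $\varphi(\zeta)=\psi_l(gw)$ is rational of degree at most $n^l$ in each variable. A rational function of degree $d$ covers the Riemann sphere $d$ times, so

$$\mathbb E\frac{|\partial_i\varphi|^2}{(1+|\varphi|^2)^2}\le n^l.$$

On $\mathcal B$ we have $\psi_l^\#(gw)\le\frac32\sum_i|\partial_i\varphi|/(1+|\varphi|^2)$. Chebyshev's inequality bounds the probability in (4.3) by $(3n\theta/2)^2n^l$. ∎

For arbitrary data with $B$ nonsingular, define

$$H_j(\zeta_1,\dots,\zeta_{j-1})=\rho\big(K(\zeta_{j-1})\cdots K(\zeta_1)K(\lambda_0)y_0\big).$$

By (2.4), $\lambda_j=H_j(\lambda_1,\dots,\lambda_{j-1})$. Let $H'$ be the strictly lower triangular Jacobian matrix of these functions at the exact shifts, and let $\Gamma=(I-H')^{-1}$. Thus $\Gamma_{ji}$ is the derivative of $\lambda_j$ when $\lambda_i$ is displaced and the later shifts follow the recurrence.

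**LEMMA 4.2.** *With probability at least $1-\delta$, we have $k_\varepsilon<k$, none of the first $k_\varepsilon$ steps breaks down, and $\|x_0\|$, $\|x_j\|$, $|\lambda_j|$, and $|\Gamma_{ji}|$ are moderate for $1\le i\le j\le k_\varepsilon$.*

*Proof.* First let the data be generic. Since $\mathbb P(|c^Ty_0|<s)\le s^2/\tau^2$, the norm $\|x_0\|$ is moderate outside an event of probability $\delta/4$. Lemmas 3.3 and 4.1 allow us to choose $1/\theta$ moderate so that, outside a further event of probability $\delta/2$, $y_j$ avoids $W_1$ and all the $W_2^{(l)}$ whenever $1\le j\le k$ and $\mathcal S_j$ holds. We also exclude $\mathcal S_k$.

On $\mathcal S_j$ write (2.3) as $y_j=gy_0$. Each factor of $g$ has condition number at most $\kappa(B)/\varepsilon\le\varepsilon^{-2}$. Moreover,

$$|c^Ty_0|\le\|g^{-1}\|\,\|y_j\|_c\le\|g^{-1}\|\,|c^Ty_j|/\theta.$$

So there is no breakdown, and $\|x_j\|\le\varepsilon^{-2k}\|x_0\|/\theta$. It follows that $|\lambda_j|\le\|T\|\|x_j\|$ is moderate.

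Displacing $\lambda_i$ moves $y_{i+1}$ in the direction $K(\lambda_i)y_{i+1}$, and $\|K(\lambda_i)\|\le1/\varepsilon$. Since $\lambda_j=\psi_{j-i-1}(y_{i+1})$ for $j>i$, we obtain

$$|\Gamma_{ji}|\le\frac{1+|\lambda_j|^2}{\varepsilon\theta}.$$

For a moderate $\Lambda$ independent of the data, we have thus bounded by $\delta$ the probability of the union of $\mathcal S_k$ and the events

$$\mathcal S_j\cap\{\Lambda|c^Ty_j|<\|y_j\|\},\qquad \mathcal S_j\cap\{c^Ty_j\ne0,\ |\Gamma_{ji}|>\Lambda\},\qquad j<k.$$

This union is open. Remark 2.1, with $B$ held fixed, extends the bound to nongeneric data. ∎

### 4.2. The computed iterates.

**THEOREM 4.3.** *There is an absolute constant $C_2$ with the following property. Let $\|A\|=\|B\|=\|c\|=1$, $\kappa(B)\le1/\varepsilon$, and $|\lambda_0|\le1$, and suppose that*

$$\log(1/\gamma)\ge C_2\,n\log^2q,\qquad q=\frac n{\varepsilon\tau\delta}.$$

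*Then, with probability at least $1-\delta$ over the start (2.2), the following holds for all errors satisfying (4.2). For some $j\le C_1n\log q$, the iterates $\widehat v_0,\dots,\widehat v_j$ in (4.1) are defined and $\eta(\widehat\lambda_j)\le2\varepsilon$.*

*Proof.* We work on the event of Lemma 4.2 and let $j<k_\varepsilon$. The solution of $J(v_j)(d,d')=(a,a')$ is

$$d=z+(a'-c^Tz)x_{j+1},\qquad d'=(a'-c^Tz)(\lambda_{j+1}-\lambda_j),$$

where $z=(A-\lambda_jB)^{-1}a$. Hence $\|J(v_j)^{-1}\|$ is moderate.

Next, $K(\zeta)=(I-(\zeta-\lambda_i)K(\lambda_i))^{-1}K(\lambda_i)$, and all these matrices commute. Moving the shifts by at most $t$ therefore multiplies $y_{j+1}$ by $I+O^*(t)$, for small $t$. Since $\|y_{j+1}\|/|c^Ty_{j+1}|$ is moderate, there is a moderate $\Lambda_1$ such that $H_{j+1}$ is holomorphic and moderate on the polydisc of radius $2/\Lambda_1$ about the exact shifts. By Cauchy's estimates, its first two derivatives are moderate on the polydisc of radius $1/\Lambda_1$. We enlarge $\Lambda_1$ so that $\|J(v)^{-1}\|$ is moderate and $\eta(\lambda)\ge\varepsilon/2$ whenever $\|v-v_j\|\le1/\Lambda_1$.

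Assume inductively that $\|\widehat v_i-v_i\|\le1/\Lambda_1$ for all $i\le j$. For these $i$ the computed step is defined and differs by $O^*(\gamma)$ from the exact Newton step $(x',\lambda')$ taken at $\widehat v_i$. That exact step satisfies

$$c^Tx'=1,\qquad x'=(\lambda'-\widehat\lambda_i)K(\widehat\lambda_i)\widehat x_i,\qquad \rho(x')=\widehat\lambda_i+(\lambda'-\widehat\lambda_i)c^T\widehat x_i.$$

It follows that $c^T\widehat x_{i+1}=1+O^*(\gamma)$ and $\widehat\lambda_{i+1}=\rho(\widehat x_{i+1})+O^*(\gamma)$. Since $\|x'\|\ge1$, it also follows that $\widehat x_{i+1}$ is a scalar multiple of $(I+O^*(\gamma))K(\widehat\lambda_i)\widehat x_i$.

Apply the last relation repeatedly, and move all the error factors to the left. Each is conjugated by a product of at most $k$ matrices $K(\widehat\lambda_l)$. The condition number of such a product is at most $(2/\varepsilon^2)^k$, which is moderate. Thus $\widehat x_{i+1}$ is a scalar multiple of

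$$(I+O^*(\gamma))K(\widehat\lambda_i)\cdots K(\widehat\lambda_0)y_0, \tag{4.4}$$

and so $\widehat\lambda_{i+1}=H_{i+1}(\widehat\lambda_1,\dots,\widehat\lambda_i)+O^*(\gamma)$.

Put $h_i=\widehat\lambda_i-\lambda_i$. Expanding these equations to first order and multiplying by $\Gamma$ gives

$$|h_{j+1}|\le\Lambda_2\Big(\gamma+\max_{i\le j}|h_i|^2\Big),$$

where $\Lambda_2$ is moderate and independent of $j$. If $4\Lambda_2^2\gamma\le1$, induction yields $|h_{j+1}|\le2\Lambda_2\gamma$. Then (4.4) gives $\widehat v_{j+1}-v_{j+1}=O^*(\gamma)$, uniformly in $j$. For large $C_2$ this difference is below $1/\Lambda_1$, which closes the induction.

Finally, $\eta$ is 2-Lipschitz, so $\eta(\widehat\lambda_{k_\varepsilon})\le\varepsilon+4\Lambda_2\gamma\le2\varepsilon$. ∎

The required precision does not involve the conditioning of any eigenvalue, and the Jacobian at the solutions may be singular. It is, however, far above the working precision that suffices in the local theory of [19].

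## 5. Sharpness of the bound.

The factor $n$ in Theorem 3.4 arose from a dimension count. We now show that it cannot be removed.

**THEOREM 5.1.** *There is an absolute constant $C_3$ with the following property. Let $n\ge11$ and $\log_2(1/\varepsilon)\ge C_3n^3$, and let $c\ne0$ and $\lambda_0$ be given. There is a matrix $A$ such that Newton's method for $A-\lambda I$, in exact arithmetic and with $\bar x=0$ and $\tau=1$, satisfies*

$$\mathbb P\Big(k_\varepsilon\ge\frac{n}{650}\log_2\frac1\varepsilon\Big)\ge1-\varepsilon^{1/35}.$$

Put

$$N=\Big\lfloor\frac{n-2}9\Big\rfloor,\qquad m=\Big\lfloor\frac1{34}\log_2\frac1\varepsilon\Big\rfloor,\qquad M=2^m,\qquad\ell=\lfloor m^{2/3}\rfloor.$$

For any fixed $C$ and $c_0$, a sufficiently large $C_3$ ensures that

$$2^{CN\ell}\le M,\qquad M^{CN}2^{-c_0\ell^2}\le M^{-9}. \tag{5.1}$$

The iteration will pass through $N$ stages. In each stage a near breakdown throws $\lambda_j$ far away, and the return takes $m$ steps. A near breakdown normally magnifies relative errors by a power of $M$, which could be tolerated only a bounded number of times. We place small groups of eigenvalues so that this magnification cancels to first order.

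### 5.1. A scalar recurrence.

Consider

$$T=\begin{bmatrix}0&1\\0&0\end{bmatrix}\oplus\operatorname{diag}(\mu_1,\dots,\mu_{9N}),\qquad c^T=(1,0,1,\dots,1),$$

with $y_0=(w_0,1,w_1,\dots,w_{9N})^T$ and $\lambda_0=2$. If $n>9N+2$, append a zero block to $T$ and zeros to $c$. This does not affect the shifts.

Let $\nu_j=1/\lambda_j$ and $P_j(z)=\prod_{l<j}(1-\nu_lz)$, and rescale (2.3) so that $y_j=P_j(T)^{-1}y_0$. Then

$$D_j:=c^TTy_j=1+\sum_i\frac{\mu_iw_i}{P_j(\mu_i)}. \tag{5.2}$$

We have $c^Ty_{j+1}=c^Ty_j+\nu_jD_{j+1}$, and (2.4) says that $c^Ty_j=\nu_jD_j$ for $j\ge1$. Hence

$$\nu_{j+1}=\nu_j\Big(1+\frac{D_j}{D_{j+1}}\Big). \tag{5.3}$$

This also holds for $j=0$ if $D_0$ is replaced by $c^Ty_0/\nu_0$.

### 5.2. A reference sequence.

For real $\alpha$ slightly larger than $-\sqrt2$, run (5.3) from $\nu_0=1/2$ with

$$D_0=D_1=1,\qquad D_j=1+\alpha\prod_{l=2}^{j-1}(1-\nu_l)^{-1}\quad(j\ge2).$$

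This gives

$$\nu_1=1,\qquad\nu_2=\frac{2+\alpha}{1+\alpha},\qquad D_3=1-\alpha-\alpha^2,\qquad D_2+D_3=2-\alpha^2.$$

As $\alpha\downarrow-\sqrt2$, we have $\nu_2\to-\sqrt2$ and $D_3\to\sqrt2-1$. The number $\theta=-\nu_3$ is positive and lies between two constant multiples of $\alpha+\sqrt2$. By induction, for $j\ge3$,

$$\nu_j<0,\qquad0.4<D_j<D_{j+1}<1,\qquad1.4<\nu_{j+1}/\nu_j<2. \tag{5.4}$$

By the intermediate value theorem we can fix $\alpha$ so that $\nu_{m+3}=-1.2$. Then $1/M\le\theta\le1.2\cdot1.4^{-m}$, and no $\nu_j$ with $j\ge3$ lies in $(-1.68,-1.2)$.

Let $p=m+\ell+3$ and $S=2\nu_p$, so that $1.4^\ell\le|S|\le2^{\ell+2}$. The reference sequence consists of $N$ scaled copies of these $p$ steps:

$$\nu^*_{gp+j}=S^g\nu_j,\qquad 0\le g<N,\quad0\le j\le p.$$

We call the $g$th copy *stage* $g$, and its first three indices *triggers*. From now on $\nu_j$ and $D_j$ refer to the actual iteration, stars denote reference values, and $\sigma_j=\log(\nu_j/\nu_j^*)$.

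### 5.3. The eigenvalues and the starting vector.

Let $d=\mathrm iM^{-3}$. For each trigger $t$, put $a=1/\nu_t^*$ and take the three roots of $(z-a)^3=d^3$ as eigenvalues. Since $a$ is real, these are at distance at least $M^{-3}/2$ from the real axis. Define

$$h_t(z)=\frac{P_t^*(a)}a\times\begin{cases}\beta\,(z-a)/a,&t=gp,\\-\alpha,&t=gp+1,\\ \beta'(z-a)/a,&t=gp+2,\end{cases}$$

where $\beta=-2-4\sqrt2$ and $\beta'=8\sqrt2-12$.

Choose the weights $w_i^*$ of the triple $\mu,\mu',\mu''$ so that, for every function $\varphi$,

$$\sum_{\text{triple}}\mu_iw_i^*\varphi(\mu_i)=d^3\,(h_t\varphi)[\mu,\mu',\mu''], \tag{5.5}$$

where brackets denote a divided difference. Choose $w_0^*$ so that the resulting starting vector $y^*$ satisfies $c^Ty^*=\frac12c^TTy^*$, and set any appended coordinates to zero.

**LEMMA 5.2.** *Suppose that $\|y_0-y^*\|\le M^{-13}$, that $gp\le j\le(g+1)p$, and that $|\sigma_l|\le E\le M^{-6}$ for all $l<j$. Then*

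$$D_j=1+\sum_t e_t\prod_{t<l<j}(1-\nu_l\lambda_t)^{-1}+O(M^{-8}), \tag{5.6}$$

*where the sum is over the triggers $t<j$ of stage $g$. The numbers $e_t$ do not depend on $j$, and*

$$e_{gp}=\beta\sigma_{gp}+O(E^2),\qquad e_{gp+1}=\alpha+O(E),\qquad e_{gp+2}=\beta'\sigma_{gp+2}+O(E^2). \tag{5.7}$$

*Proof.* Fix any trigger $t$, let $a=1/\nu_t^*$, and put $Q_j(z)=\prod_{l<j,\,l\ne t}(1-\nu_lz)$. Note that $2^{-CN\ell}\le|a|\le2$.

Consider the indices $l\ne t$ up to the end of the stage of $t$. By section 5.2, none of the numbers $\nu_l^*a$ is within $1/10$ of 1. Those of modulus at most 3 have moduli summing to $O(1)$, by (5.4) and the geometric growth of the scales. Hence, up to the end of that stage, $|Q_j|\ge c_0$ on the disc $|z-a|\le c_0|a|$. At the end of the stage the last $\ell$ factors give $|Q_j|\ge2^{c_0\ell^2}$ on this disc.

The same estimates show that $c_0\le|P_t^*(a)|\le C$, and that $P_t(\lambda_t)=P_t^*(a)(1+O(E))$ if $t<j$. In particular, $|w_i^*|\le M^{-2}$ for $i\ge1$, and $1\le\|y^*\|\le2$. We now distinguish three kinds of triple.

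*Triples from earlier stages.* The reference shifts are real, so each $\lambda_l$ is at distance at least $M^{-3}/4$ from every $\mu_i$. In each subsequent stage only $O(1)$ factors $1-\nu_l\mu_i$ have $1/2\le|\nu_l\mu_i|\le2$, and each of these has modulus at least $c_0M^{-3}$. Any product of the other factors in that stage has modulus at least $c_0$. Thus

$$|P_j(\mu_i)|^{-1}\le M^{CN}2^{-c_0\ell^2}\le M^{-9}.$$

These triples contribute $O(M^{-8})$ to (5.2).

For all the other eigenvalues, $|P_j(\mu_i)|^{-1}\le CM^3$. We may therefore replace $w_i$ by $w_i^*$, with total error $O(M^{-9})$.

*Triples with $t\ge j$.* Here $P_j=Q_j$. By (5.5) and Cauchy's integral formula for divided differences, the contribution is at most $2^{CN\ell}M^{-9}$.

*Triples of stage $g$ with $t<j$.* Here $P_j(z)=-\nu_t(z-\lambda_t)Q_j(z)$. With $\varphi=h_t/Q_j$, the Lagrange form of the divided difference shows that the contribution is exactly

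$$-\lambda_t\left(\frac{\varphi(\lambda_t)}{1-(\lambda_t-a)^3/d^3}+d^3\varphi[\mu,\mu',\mu'',\lambda_t]\right).$$

We have $|(\lambda_t-a)/d|^3=O(M^{-9})$, and the second term is again at most $2^{CN\ell}M^{-9}$.

Summing the contributions and using (5.1) gives (5.6) with $e_t=-\lambda_th_t(\lambda_t)/P_t(\lambda_t)$. Since $\lambda_t=ae^{-\sigma_t}$, (5.7) follows. ∎

### 5.4. Stability of the reference sequence.

**LEMMA 5.3.** *If $\|y_0-y^*\|\le M^{-13}$, then the first $Np$ Newton steps are defined and $|\sigma_j|\le M^{-6}$ for $j\le Np$.*

*Proof.* Suppose that $|\sigma_l|\le E$ for all $l\le gp$, where $E\ge M^{-7}$. We show step by step that $|\sigma_l|\le2^{C\ell}E$ for $l\le(g+1)p$. Starting with $E=M^{-7}$, (5.1) then keeps all errors below $M^{-6}$, so Lemma 5.2 applies throughout. The replacement of $D_0$ in the very first step is absorbed by the error in (5.6). We divide the $\nu_j$ by $S^g$ and number the steps of the stage from zero.

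*The near breakdown.* Equations (5.3), (5.6), and (5.7) give $\sigma_1,\sigma_2=O(E)$. To estimate $\sigma_3$ we need $D_2+D_3$ with error $O(\theta E)$. Both $E^2$ and $M^{-8}$ are $O(\theta E)$, so a first-order calculation suffices. Its coefficients may be evaluated at $\alpha=\nu_2=-\sqrt2$, at the cost of a further $O(\theta E)$.

Put $b=1+\alpha$ and $\chi=D_2/D_1$, and let a dot denote deviation from the reference value. By (5.3), $(1-\nu_2/\nu_1)^{-1}=-\chi$. Modulo $O(\theta E)$ we find

$$\begin{aligned}\dot D_2&=\dot e_1-e_0,& \dot\chi&=\dot e_1-(2+\alpha)e_0,\\ \dot D_3&=-b\dot e_1-\alpha\dot\chi-\frac{e_0}{1-2\alpha}+e_2,\qquad& \sigma_2&=\sigma_0-\frac{e_0}2-\frac{\dot\chi}{\alpha b^2}.\end{aligned}$$

Eliminating $\dot e_1$ and $\dot\chi$ gives

$$\dot D_2+\dot D_3=(12-8\sqrt2)(\sigma_2-\sigma_0)+\frac{22-16\sqrt2}7\,e_0+e_2.$$

The right side vanishes when $e_0=\beta\sigma_0$ and $e_2=\beta'\sigma_2$. Thus $\dot D_2+\dot D_3=O(\theta E)$. The reference value of $D_2+D_3$ is at least $c_0\theta$, and $\nu_3=\nu_2(D_2+D_3)/D_3$. Hence $\sigma_3=O(E)$.

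*The return.* For $j\ge3$, take as state the number $\log(-\nu_j)$, the three terms $s_0,s_1,s_2$ of the sum in (5.6), and the three fixed numbers $\lambda_0,\lambda_1,\lambda_2$. At $j=3$ the state is within $O(E)$ of its reference value. Up to an error $O(M^{-8})$, a step is

$$s_t^+=\frac{s_t}{1-\nu\lambda_t},\qquad \log(-\nu^+)=\log(-\nu)+\log\left(1+\frac{1+\sum s_t}{1+\sum s_t^+}\right).$$

In a fixed small neighborhood of each reference state, $|1-\nu\lambda_t|\ge c_0(1+|\nu|)$. The other denominator and the argument of the last logarithm are bounded away from zero by (5.4). The derivative of the step is therefore bounded by $C$. For small $\nu$ it is $I+O(|\nu|)$.

The sum of $|\nu_j^*|$ over $3\le j\le m+3$ is $O(1)$, and only $\ell$ steps remain after that. Every product of these derivative bounds is thus at most $2^{C\ell}$. The error in the state is at most $2^{C\ell}(E+pM^{-8})\le2^{C\ell+1}E$, as required.

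Finally, the shifts avoid the eigenvalues and $c^Ty_j=\nu_jD_j\ne0$ for $j\ge1$, so all the steps are defined. ∎

*Proof of Theorem 5.1.* Under the hypothesis of Lemma 5.3, the shifts satisfy $|\lambda_j|\ge2^{-CN\ell}$ and $|\lambda_j-\mu_i|\ge M^{-3}/4$ for $j\le Np$. The smallest singular value of the shifted Jordan block is at least $|\lambda_j|^2/(1+|\lambda_j|)$. So the backward error of each $\lambda_j$ for $T$ is at least $c_0M^{-3}$.

To accommodate a Gaussian start, let $X=y^*(y^*)^H+M^{-15}I$, so that $\kappa(X)\le5M^{15}$. Newton's method for $T'=X^{-1}TX$, with normalization vector $X^Tc$ and start $\xi$, has the same shifts as Newton's method for $T$ with start $X\xi$.

With probability at least $1-nM^{-2}\ge1-\varepsilon^{1/35}$, we have $\|\xi\|\le M|(y^*)^H\xi|$. Then $X\xi$, scaled to have second coordinate 1, is within $M^{-13}$ of $y^*$. The backward errors for $T'$ are at least $c_0M^{-3}\kappa(X)^{-2}\ge c_0M^{-33}$.

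A unitary similarity makes the normalization vector a multiple of the prescribed $c$ and preserves the law of $\xi$. For the prescribed $\lambda_0$, take

$$A=\lambda_0I+(1+|\lambda_0|)(T'-2I).$$

The shifts undergo the same affine map. Since $\|T'\|\ge1$, their backward errors decrease by at most a factor 7, so they still exceed $M^{-34}\ge\varepsilon$. Therefore

$$k_\varepsilon\ge Np\ge\frac n{19}\cdot\frac1{34}\log_2\frac1\varepsilon.\qquad∎$$

## 6. Conclusions.

The Newton iteration used for refining eigenpairs has a global guarantee. From a complex Gaussian start it finds an eigenvalue of any pencil, with backward error at most $\varepsilon$, in $O(n\log(n/\varepsilon))$ steps on average. For $n\ge11$ and $\log(1/\varepsilon)\ge Cn^3$, this is the true worst case order. When $\kappa(B)\le1/\varepsilon$ and the initial shift is bounded, the upper bound holds with any fixed probability less than one under arbitrary rounding errors at a precision of $O(n\log^2(n/\varepsilon))$ bits.

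Three questions remain open. We do not know whether $O(\log(n/\varepsilon))$ bits suffice. We do not know whether the factor $n$ is needed for moderate tolerances such as $\varepsilon=n^{-10}$. Nor do we know whether a bound uniform over all pencils holds for the backward error $\eta(x_j,\lambda_j)$ of Newton's own pair, without the extra linear system of Corollary 3.5.

## REFERENCES

[1] D. Armentano, C. Beltrán, P. Bürgisser, F. Cucker, and M. Shub, *A stable, polynomial-time algorithm for the eigenpair problem*, J. Eur. Math. Soc., 20 (2018), pp. 1375–1437.

[2] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, *Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time*, Found. Comput. Math., 23 (2023), pp. 1959–2047.

[3] J. Banks, J. Garza-Vargas, and N. Srivastava, *Global convergence of Hessenberg shifted QR III: Approximate Ritz values via shifted inverse iteration*, arXiv:2205.06804, 2022.

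[4] S. Batterson and J. Smillie, *The dynamics of Rayleigh quotient iteration*, SIAM J. Numer. Anal., 26 (1989), pp. 624–636.

[5] S. Batterson and J. Smillie, *Rayleigh quotient iteration for nonsymmetric matrices*, Math. Comp., 55 (1990), pp. 169–178.

[6] P. I. Davies, N. J. Higham, and F. Tisseur, *Analysis of the Cholesky method with iterative refinement for solving the symmetric definite generalized eigenproblem*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 472–493.

[7] J. J. Dongarra, C. B. Moler, and J. H. Wilkinson, *Improving the accuracy of computed eigenvalues and eigenvectors*, SIAM J. Numer. Anal., 20 (1983), pp. 23–45.

[8] D. J. Higham and N. J. Higham, *Structured backward error and condition of generalized eigenvalue problems*, SIAM J. Matrix Anal. Appl., 20 (1998), pp. 493–512.

[9] J. H. Hubbard and P. Papadopol, *Newton's method applied to two quadratic equations in $\mathbb C^2$ viewed as a global dynamical system*, Mem. Amer. Math. Soc., 191 (2008), no. 891.

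[10] J. Hubbard, D. Schleicher, and S. Sutherland, *How to find all roots of complex polynomials by Newton's method*, Invent. Math., 146 (2001), pp. 1–33.

[11] I. C. F. Ipsen, *Computing an eigenvector with inverse iteration*, SIAM Rev., 39 (1997), pp. 254–291.

[12] C. McMullen, *Families of rational maps and iterative root-finding algorithms*, Ann. of Math., 125 (1987), pp. 467–493.

[13] B. N. Parlett, *The Rayleigh quotient iteration and some generalizations for nonnormal matrices*, Math. Comp., 28 (1974), pp. 679–693.

[14] G. Peters and J. H. Wilkinson, *Inverse iteration, ill-conditioned equations and Newton's method*, SIAM Rev., 21 (1979), pp. 339–360.

[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, UK, 1995.

[16] B. Reinke, D. Schleicher, and M. Stoll, *The Weierstrass–Durand–Kerner root finder is not generally convergent*, Math. Comp., 92 (2023), pp. 839–866.

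[17] D. Schleicher, *On the efficient global dynamics of Newton's method for complex polynomials*, arXiv:1108.5773.

[18] S. Smale, *The fundamental theorem of algebra and complexity theory*, Bull. Amer. Math. Soc., 4 (1981), pp. 1–36.

[19] F. Tisseur, *Newton's method in floating point arithmetic and iterative refinement of generalized eigenvalue problems*, SIAM J. Matrix Anal. Appl., 22 (2001), pp. 1038–1057.
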